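# Faster exact algorithms minimizing the max and sum of vectors of discrete functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the problem of splitting an integer $n$ into parts $x_0,\dots,x_{k-1}\in\{0,\dots,m\}$ so as to minimize both $\max_i f_i(x_i)$ and $\sum_i g_i(x_i)$, where the functions are arbitrary. Khaleghzadeh, Manumachu and Lastovetsky compute its Pareto front in time $O(k^3m^3\log(km))$. We give two faster exact algorithms. The first takes expected time $\tilde O(km^3)$. The second takes expected time $\tilde O(k^{(r+3)/2}m^{2+1/r})$ for any fixed integer $r\ge1$, and $m^{2+o(1)}$ when $k=m^{o(1)}$. We also prove that lowering either exponent in $km^3$, or taking the exponent of $m$ below 2, would yield a truly subquadratic algorithm for $(\min,+)$ convolution.

## 1. Introduction

A bottleneck objective and an additive objective compete in many routing, network design and scheduling problems [2, 3, 4]. An important case is the distribution of a workload over heterogeneous processors [6, 7].

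Consider a matrix product whose $n$ row blocks are shared among $k$ processors. Measurements show that processor $i$ needs time $f_i(x)$ and energy $g_i(x)$ for $x\le m$ blocks. The computation lasts as long as its slowest part, while the energies add up. Measured profiles need not be monotone or convex. The user wants every best possible compromise between time and energy.

The algorithm GBOPA of Khaleghzadeh, Manumachu and Lastovetsky [1] finds these compromises in time $O(k^3m^3\log(km))$ and memory $O(nmk^2)$. Recent knapsack algorithms can be used to reduce the dependence on $k$, but they must be run afresh for each of about $km$ possible execution times. We share the work between these runs.

This paper contributes the following.

- An algorithm, TBOPA, with expected time $O(km^3\log^3k\log(km))$ and memory $O(km^2\log k\log(km))$ (Theorems 4.5 and 4.6).
- An algorithm, SBOPA, with expected time $O(r\,k^{(r+3)/2}m^{2+1/r}\log^2(km))$ for every integer $r\ge1$ (Theorem 5.5). This gives, for example, $\tilde O(k^3m^{7/3})$ and $k^2m^2\,2^{O(\sqrt{\log k\log m})}$. A deterministic version costs one more factor of $k$.
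- A reduction showing that the problem contains $(\min,+)$ convolution problems whose direct solution takes $\Theta(km^2\min\{k,m\})$ operations (Theorem 6.1).

Both algorithms are always correct; only their running times are random. Logarithms are binary, and $\tilde O$ hides powers of $\log(km)$.

Section 2 reviews earlier work, and Section 3 formulates the problem. Sections 4 and 5 present the algorithms, Section 6 gives the reduction, and Section 7 concludes.

## 2. Related work

We first recall the solution concept for two minimized objectives $T$ and $E$.

**Definition 2.1.** A feasible $X$ is *Pareto optimal* if every feasible $X'$ with $T(X')\le T(X)$ and $E(X')\le E(X)$ attains equality in both. The pairs $(T(X),E(X))$ of such vectors form the *Pareto front*.

### 2.1. Mathematical Multi-Objective Optimization

The usual treatment of a bottleneck objective imposes a threshold on it and minimizes the sum for each threshold. See Hansen [2], Gorski et al. [4], and Bornstein et al. [3], who reoptimize between thresholds. We use this principle too. We organize the thresholds by the standard divide-and-conquer method for offline updates, as used by Eppstein [5].

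### 2.2. Domain-specific Bi-Objective Optimization

Exact methods for time and energy were developed for homogeneous clusters in [6] and for heterogeneous platforms in [7]. Their acceleration is studied in [8]. The paper [1] gives the abstract formulation used here. It also solves a continuous variant, which we do not consider. Pilla [9] treats energy alone, with arbitrary cost functions, as a multiple-choice knapsack problem.

### 2.3. Knapsack Problems and $(\min,+)$ Convolution

For one threshold, our problem asks for one entry of the $(\min,+)$ convolution of $k$ sequences of length $m+1$. Pawlewicz [10] solves this in time $O(km+m^4)$. Zhou [11] obtains randomized time $\tilde O(km+m^3\sqrt{\min\{k,m\}})$ for one entry and $\tilde O(km^2\sqrt{\min\{k,m\}})$ for all entries. Vaughn [12] obtains $\tilde O(km+m^2\min\{k,m\})$ for one entry, with a small probability of error.

The recent algorithm of Alman and Vassilevska Williams [20], together with the reduction in [21], convolves two length-$L$ sequences of polynomially bounded integers in time $O(L^{2-\varepsilon})$ for a small $\varepsilon>0$. We do not use fast convolution.

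Several of our ingredients have precedents.

- Letting a known optimal solution restrict the transitions of a dynamic program is the witness propagation of Deng, Mao and Zhong [13], developed further by Jin [14].
- Random orders and partitions are used in [11, 12, 15] to concentrate partial sums. We use them to bound branching, in Lemma 4.3 by an $\varepsilon$-net argument [16].
- Lemma 5.1 adapts the fingerprint idea of Kleitman and Winston [17] and the iterated restriction of set families used in [18].

### 2.4. Summary

The best explicit bound we can draw from the literature comes from running [12] at every threshold.

| Method | Time for the whole front |
|---|---|
| GBOPA [1] | $\tilde O(k^3m^3)$ |
| [12] at every threshold | $\tilde O(k^2m^2+km^3\min\{k,m\})$ |
| TBOPA | $\tilde O(km^3)$ |
| SBOPA, fixed $r$ | $\tilde O(k^{(r+3)/2}m^{2+1/r})$ |

## 3. Formulation of the Bi-objective Optimization Problem

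Let $k,m\ge2$ and $1\le n\le km$. We call the elements of $[k]=\{0,\dots,k-1\}$ *processors*. Processor $i$ has a nonempty domain $D_i\subseteq\{0,\dots,m\}$ and functions $f_i,g_i:D_i\to\mathbb R_{\ge0}$.

**BOPGVECD:**
$$
\text{minimize } \Big\{T(X)=\max_i f_i(x_i),\ E(X)=\sum_i g_i(x_i)\Big\}
\quad\text{s.t.}\quad \sum_i x_i=n,\ \ x_i\in D_i .
$$

The complexity analysis in [1] is carried out for equally spaced data points. After scaling, this is the case $D_i=\{0,\dots,m\}$ with $f_i(0)=g_i(0)=0$. Some such restriction is necessary, since for arbitrary domains $\{0,a_i\}$ feasibility is Subset Sum.

We count arithmetic operations and comparisons at unit cost, as in [1].

### 3.1. Stages and Least Vectors

A *point* is a pair $(i,a)$ with $a\in D_i$. It has *load* $a$, *time* $f_i(a)$ and *cost* $g_i(a)$. Sort the $N\le k(m+1)$ points so that their times are $\tau_1\le\dots\le\tau_N$.

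At *stage* $t$, the *menu* of processor $i$ consists of the loads $a$ for which $(i,a)$ is among the first $t$ points. Let $E_t$ be the minimum of $E$ over feasible vectors drawn from these menus, or $\infty$ if there are none. A stage $t$ is *closing* if $t=N$ or $\tau_t<\tau_{t+1}$.

**Lemma 3.1.** *The Pareto front consists of the pairs $(\tau_t,E_t)$ such that $t$ is closing and $E_t$ is finite and smaller than at every earlier closing stage. Every vector attaining such an $E_t$ is Pareto optimal.*

*Proof.* Every value of $T$ equals $\tau_t$ for a closing $t$, and then $E_t=\min\{E(X):T(X)\le\tau_t\}$. A feasible $X$ with $T(X)=\tau_t$ is Pareto optimal exactly when $E(X)=E_t$ and every faster vector costs more. The latter condition is the one in the statement. It also forces every vector attaining $E_t$ to have time $\tau_t$. *End of Proof.*

It therefore suffices to compute all $E_t$, together with minimizers.

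Fix the menus. A *vector on* $S\subseteq[k]$ chooses a menu element $x_i$ for each $i\in S$. Its load is $w(x)=\sum_{i\in S}x_i$ and its cost is $g(x)=\sum_{i\in S}g_i(x_i)$. Its *key* is
$$\kappa(x)=(g(x),x_0,\dots,x_{k-1}),$$
with zeros in the positions outside $S$. Keys are compared lexicographically. They are additive: $\kappa(x)=\sum_{i\in S}\kappa_i(x_i)$, where $\kappa_i(a)$ is the key of the single choice $(i,a)$.

A vector is *least* if it has the smallest key among the vectors on $S$ with its load. Let $\mathcal C_S$ be the set of least vectors on $S$. It has one member per attainable load, so $|\mathcal C_S|\le m|S|+1$.

**Lemma 3.2.** *If $y\in\mathcal C_S$ and $R\subseteq S$, then $y|_R\in\mathcal C_R$.*

*Proof.* Otherwise replace $y|_R$ by a vector with the same load and a smaller key. This preserves $w(y)$ and lowers $\kappa(y)$. *End of Proof.*

### 3.2. Batch Trees

Discard the stages at which some menu is empty. Divide the others into at most $m+1$ *batches* of at most $k$ consecutive stages. For each batch, take a balanced binary tree whose leaves are its stages in order.

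For a node $v$, let $K_v$ be the set of processors whose menus are not constant over the stages below $v$. Let $K_v^+$ be the corresponding set for the parent of $v$, with $K_v^+=[k]$ at the root. Put $A_v=K_v^+\setminus K_v$.

Each processor in $A_v$ has a well-defined menu at $v$. Along every root-to-leaf path, the sets $A_v$ partition $[k]$. Each stage changes one menu, so $|K_v|$ is less than the number of leaves below $v$. Summing over the levels of one tree gives
$$\sum_v(|K_v^+|+1)=O(k\log k).\tag{3.1}$$

## 4. Bi-objective Optimization in Time Near-Linear in the Number of Functions

TBOPA descends each batch tree and incorporates the processors of $A_v$ at node $v$. It does so by following a trie of the least vectors on $A_v$. When the processors are taken in random order, this trie branches very little.

### 4.1. Formal Description of TBOPA

Draw one uniformly random order of $[k]$, and let $P_i$ be the set of its first $i$ processors. Define
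$$
\lambda=\lceil3\ln(2km)\rceil,\qquad \eta_0=m,\qquad 
\eta_i=\frac{2m\lambda k}{i(k-i)}\quad(0<i<k).
$$
Then
$$H:=\sum_{i=0}^{k-1}\eta_i=O(m\log k\log(km)).$$

Define *checkpoints* $0=c_0<\dots<c_h=k$ as follows. Given $c_j<k$, let $c_{j+1}$ be the largest $c\le k$ such that $c=c_j+1$ or $\sum_{c_j\le i<c}\eta_i\le1$. We call $[c_j,c_{j+1})$ a *block*.

Two consecutive blocks have $\eta$-sum greater than 1, so $h\le2H+1$. Each block is a single index or has $\eta$-sum at most 1. Hence
$$\sum_{j<h}\ \prod_{c_j\le i<c_{j+1}}(1+\eta_i)\le eh+H=O(H).\tag{4.1}$$

When working with $\mathcal C_A$, we give every processor outside $A$ the menu $\{0\}$ at cost zero. Members of $\mathcal C_A$ then become vectors on $[k]$. Let $G_A(q)$ be the cost of the member with load $q$, or $\infty$ if there is none.

The *signature* of $y\in\mathcal C_A$ lists the load and cost of $y|_{P_{c_j}}$ for $j=0,\dots,h$. These restrictions form a trie: level $j$ consists of the restrictions to $P_{c_j}$, and the children of a node are its extensions at level $j+1$. By Lemma 3.2, a node is determined by its level and load. The trie can therefore be built from the signatures in time $O((m|A|+1)h)$.

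The routine MERGE receives these signatures, a function $Z:U\to\mathbb R\cup\{\infty\}$ on an integer interval $U$, and a priority order on $U$. A *state* is a pair $(u,z)$ of an element of $U$ and a trie node. It has *position* $u+w(z)$ and *value* $Z(u)+g(z)$.

**Algorithm 1.** MERGE$(Z,A)$

1. Start with the states $(u,\text{root})$ for which $Z(u)<\infty$.
2. Repeat $h$ times:
   - Every state $(u,z)$ proposes $(u,z')$ for every child $z'$ of $z$.
   - At each position, keep the proposal of smallest value, breaking ties by the priority of $u$. These proposals are the new states.
3. Return the value and the index $u$ at each occupied position.

The tie rule is unambiguous, because $u$ and the position determine the node.

The routine BUILD$(A)$ computes the signatures and the lexicographic order of the members of $\mathcal C_A$. For $|A|=1$ it reads them from the menu. Otherwise it splits $A$ into halves $A'$ and $A''$, with the smaller indices in $A'$, and builds both. It then calls MERGE$(G_{A'},A'')$, giving priority to loads according to the lexicographic order of $\mathcal C_{A'}$.

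For each position $p$ with returned index $u$, BUILD joins the members of loads $u$ and $p-u$. It adds their signatures and keeps pointers to both. Finally, it sorts the joined vectors by the pairs of ranks of their halves.

**Algorithm 2.** TBOPA

1. Sort the points, form the batch trees, and draw the random order.
2. For every node $v$ of every tree, from the top down:
   - Let $Z$ be the function of the parent. At a root, define $Z$ on $[n-km,n]$ by $Z(0)=0$ and $Z=\infty$ elsewhere.
   - If $A_v=\emptyset$, put $Z_v=Z$. Otherwise run BUILD$(A_v)$ with the menus at $v$, and let $Z_v$ be the result of MERGE$(Z,A_v)$ restricted to $[n-m|K_v|,n]$. Smaller indices have priority.
3. Put $E_t=Z_t(n)$ at every leaf $t$, and apply Lemma 3.1.

### 4.2. Correctness Proof of TBOPA

**Lemma 4.1.** *For every order of the processors and every $p$, MERGE returns $\min_{u\in U}(Z(u)+G_A(p-u))$ and the minimizer of highest priority. The position is unoccupied if the minimum is infinite.*

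*Proof.* A final state at position $p$ has finite value $Z(u)+G_A(p-u)$. This proves the last assertion.

Suppose the minimum is finite. Let $u^*$ be its minimizer of highest priority, and let $y\in\mathcal C_A$ have load $p-u^*$. We show by induction that $(u^*,y|_{P_c})$ is kept at every checkpoint $c$.

It is present for $c=0$. At a later checkpoint it is proposed by its predecessor. Suppose it loses to $(u,z)$. Complete $z$ by the entries of $y$ outside $P_c$, obtaining a vector $x$ with $u+w(x)=p$. Then
$$Z(u)+G_A(p-u)\le Z(u)+g(x)\le Z(u^*)+g(y).$$
Either the second inequality is strict or $u$ has higher priority than $u^*$. Both contradict the choice of $u^*$. *End of Proof.*

**Theorem 4.2.** *TBOPA returns the Pareto front. A decision vector for any point of the front can then be read in time $O(k)$.*

*Proof.* By Lemma 3.2, a least vector on $A$ joins least vectors on $A'$ and $A''$. Among the cheapest such joins of a given load, the least is the one with the lexicographically first left half. By Lemma 4.1 and induction, BUILD is correct.

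We claim that $Z_v(p)$ is the minimum cost of a vector of load $p$ on $[k]\setminus K_v$, for every $p\in[n-m|K_v|,n]$. The part of such a vector on $A_v$ has load between $0$ and $m|A_v|$. Since $|K_v^+|=|K_v|+|A_v|$, the load of the remainder lies in $[n-m|K_v^+|,n]$, the domain of the parent's function. The claim follows by induction from Lemma 4.1.

At a leaf $t$ we have $K_t=\emptyset$, so $Z_t(n)=E_t$, and Lemma 3.1 gives the front. To recover a vector, follow the returned indices $u$ from the leaf to the root, and then the pointers of BUILD within each $A_v$. These sets partition $[k]$, so this takes $O(k)$ steps. *End of Proof.*

### 4.3. Complexity Proof of TBOPA

Fix $A$ and its menus. Let $z$ be the restriction to a set $P$ of a member of $\mathcal C_A$. For $j\notin P$, let $\deg(z,j)$ be the number of different values $y_j$ among the members $y\in\mathcal C_A$ extending $z$. Call a set $P$ of size $i<k$ *good* if every such $z$ satisfies
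$$\frac1{k-i}\sum_{j\notin P}\deg(z,j)\le1+\eta_i .$$

**Lemma 4.3.** *With probability at least $1-1/(2km)$, all of $P_0,\dots,P_{k-1}$ are good.*

*Proof.* The set $P_0$ is good because menus have at most $m+1$ elements.

For $y\in\mathcal C_A$ and an integer $s$ with $1\le|s|\le m$, put
$$\delta_j=\kappa_j(y_j+s)-\kappa_j(y_j),$$
with $\delta_j=\infty$ if $y_j+s$ is not in the menu of $j$. Sort the processors by increasing $\delta_j$, breaking ties by index. Call this the $(y,s)$-order. It does not depend on the random order.

Suppose that $y'\in\mathcal C_A$ agrees with $y$ on $P$ and that $y'_j=y_j+s$. We claim that $j$ precedes every $l\in P$ in the $(y,s)$-order. This is clear if $\delta_l=\infty$, since $\delta_j$ is finite. Otherwise, change $y'$ by assigning $y_j$ to $j$ and $y_l+s$ to $l$. The load is preserved and the key changes by $\delta_l-\delta_j$. Since $y'$ is least, $\delta_l>\delta_j$, as claimed.

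For $0<i<k$, the random set $P_i$ misses the first $q$ elements of a fixed order with probability at most $(1-i/k)^q$. So the probability that at least $\lambda k/i$ processors precede all of $P_i$ in the $(y,s)$-order is at most $e^{-\lambda}$. There are at most $k(km+1)\cdot2m\le(2km)^2$ triples $(i,y,s)$. With probability at least $1-1/(2km)$, this happens for none of them.

In that case let $z=y|_{P_i}$. Every value counted by $\deg(z,j)$, other than $y_j$, equals $y_j+s$ for one of the $2m$ shifts $s$. By the claim, each shift occurs for fewer than $\lambda k/i$ processors $j$. Therefore
$$\sum_{j\notin P_i}(\deg(z,j)-1)\le 2m\lambda k/i=(k-i)\eta_i .$$
*End of Proof.*

**Lemma 4.4.** *Suppose that $Z$, its priority order, $A$ and the menus do not depend on the random order. Then MERGE takes expected time $O(WH)$, where $W=|U|+m|A|$.*

*Proof.* There are at most $W$ positions. Building the trie and scanning the positions takes $O(Wh)$ time. It remains to count proposals.

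Fix a block $[c,c')$. The states kept at checkpoint $c$ are determined by the first $c$ processors of the order. For $c\le i\le c'$, let $M_i$ count the pairs consisting of such a state $(u,z)$ and an extension of $z$ to $P_i$ that is a restriction of a member of $\mathcal C_A$. Then $M_c\le W$, and $M_{c'}$ is the number of proposals in the block.

Let $J_i$ be the indicator that all $P_l$ with $l<i$ are good. The first $i$ processors determine $M_i$ and $J_{i+1}$. Given them, the next processor is uniform outside $P_i$. By the definition of a good set,
$$\mathbb E[M_{i+1}J_{i+1}]\le(1+\eta_i)\,\mathbb E[M_iJ_i].$$
Consequently $\mathbb E[M_{c'}J_k]\le W\prod_{c\le i<c'}(1+\eta_i)$.

We always have $M_{c'}\le W(km+1)$, so Lemma 4.3 gives $\mathbb E[M_{c'}(1-J_k)]\le W$. Summing over the blocks and using (4.1) proves the bound. *End of Proof.*

**Theorem 4.5.** *TBOPA solves BOPGVECD in expected time $O(km^3\log^3k\log(km))$.*

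*Proof.* By Lemma 4.1, the output of MERGE does not depend on the random order. Lemma 4.4 therefore applies to every call, although all calls share that order.

One recursion level of BUILD$(A)$ takes expected time $O(m|A|H)$, including the addition of signatures and the sorting. There are $O(\log k)$ levels. The subsequent merge at node $v$ has $W\le2m|K_v^+|+1$. Thus node $v$ costs $O((|K_v^+|+1)\,mH\log k)$ in expectation.

By (3.1), a batch costs $O(kmH\log^2k)$. There are at most $m+1$ batches, and the initial sorting is dominated by their total cost. *End of Proof.*

**Theorem 4.6.** *TBOPA uses $O(km^2\log k\log(km))$ words of memory.*

*Proof.* Discard signatures once they have been merged. Apart from the set being formed, the signatures held at any moment belong to disjoint sets of processors. Together with the current trie, they occupy $O(kmh)$ words. By (3.1), the functions $Z_v$ and the retained pointers occupy $O(km\log^2k)$ words per batch. *End of Proof.*

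## 5. Bi-objective Optimization in Time Near-Quadratic in the Number of Data Points

TBOPA spends about $m^2$ operations per stage. To spend fewer, SBOPA maintains the least vectors on all sets of at most $r$ processors. We show that fewer than $r$ entries of a least vector confine all its other entries to short lists, which can be read from these tables.

### 5.1. Formal Description of SBOPA

Fix an integer $r\ge1$ and put
$$\Gamma=\lceil3k^{(r+1)/2}m^{1/r}\rceil,\qquad \gamma_j=\Gamma/k^j\quad(0\le j<r).$$

Within a batch, a point is *old* if it is available at the first stage. The fewer than $k$ points that arrive later in the batch are *new*. In this section, $\mathcal C_R$ refers to the menus of old points.

Let $\Phi$ be the union of the sets $\mathcal C_R$ with $|R|=r$. Then
$$|\Phi|\le\binom kr(rm+1)\le2k^rm<\prod_{j<r}\gamma_j.\tag{5.1}$$
For a vector $z$ on at most $r$ processors, let $\varphi(z)$ be the number of members of $\Phi$ that extend it. Write $z+(i,a)$ for its extension by one point.

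A *seed* is a vector $z\in\mathcal C_R$ with $j=|R|<r$. For $i\notin R$, the *list* $\Lambda(z,i)$ contains the loads of all new points of $i$, and the loads $a$ of those old points for which
$$\varphi(z+(i,a))>\varphi(z)/\gamma_j .$$
The numbers $\varphi(z+(i,a))$ sum to $(r-j)\varphi(z)$, so at most $r\gamma_j$ old points qualify. Hence
$$\sum_{i\notin R}|\Lambda(z,i)|\le r\gamma_j+k.\tag{5.2}$$

**Algorithm 3.** SBOPA

1. For each batch in turn:
   - Update the tables $\mathcal C_R$ with $|R|\le r$, and compute the lists.
   - For every $R$ with $|R|<r$, call VISIT$(\text{root},R,\mathcal C_R)$.
2. For each stage, keep the cheapest vector offered to it. Apply Lemma 3.1.

**Algorithm 4.** VISIT$(v,R,\mathcal S)$

1. For each $i\in A_v\setminus R$, in a fresh uniformly random order:
   - Every $x\in\mathcal S$ proposes $x+(i,a)$ for each $a\in\Lambda(x|_R,i)$ that is in the menu of $i$ at $v$.
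   - Let $q$ be the number of processors in $[k]$ that the proposals leave unassigned. For each load in $[n-mq,n]$, keep the proposal of smallest key. These form the new $\mathcal S$.
2. If $v$ is a leaf, offer the member of $\mathcal S$, if any, to its stage. Otherwise call VISIT on both children with $R$ and $\mathcal S$.

### 5.2. Correctness Proof of SBOPA

**Lemma 5.1.** *Let $y$ be a least vector on $[k]$ at some stage of the batch. There is a set $R$ with $|R|<r$ such that $y|_R$ is a seed and $y_i\in\Lambda(y|_R,i)$ for all $i\notin R$.*

*Proof.* Any restriction $y|_R$ is least at that stage, by Lemma 3.2. If it uses only old points, it is also least for the smaller, old menus, so it belongs to $\mathcal C_R$.

Start with $R=\emptyset$. While $|R|<r$ and some $i\notin R$ has $y_i\notin\Lambda(y|_R,i)$, add this $i$ to $R$. The added point is old, because all new points are listed. So $y|_R\in\mathcal C_R$ throughout.

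An addition to a set of size $j$ leaves $\varphi(y|_R)$ at most $1/\gamma_j$ times its previous value. If $R$ reached size $r$, we would have $y|_R\in\Phi$, and (5.1) would give
$$1=\varphi(y|_R)\le|\Phi|\Big/\prod_{j<r}\gamma_j<1 .$$
The process therefore stops earlier, with the required set. *End of Proof.*

**Theorem 5.2.** *SBOPA returns the Pareto front and a decision vector for each of its points.*

*Proof.* Fix a stage $t$. Every vector generated on the path to leaf $t$ uses only points available at stage $t$. In particular, every vector offered to $t$ is feasible at that stage.

Suppose $E_t<\infty$. Let $y$ be the least vector of load $n$ at stage $t$, and take $R$ from Lemma 5.1. We show that, along the path to $t$, the restriction of $y$ to the assigned processors always belongs to $\mathcal S$.

Initially it is the seed $y|_R$. If it is present before processor $i$ is handled, its extension by $y_i$ is proposed, because $y_i\in\Lambda(y|_R,i)$. The load of this extension lies in $[n-mq,n]$, since the remaining $q$ entries of $y$ complete it to $n$. By Lemma 3.2, no competitor has a smaller key, so it is kept.

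Thus $y$ is offered to $t$, and Lemma 3.1 applies. *End of Proof.*

### 5.3. Complexity Proof of SBOPA

The implied constants below do not depend on $r$.

**Lemma 5.3.** *The tables and lists of all batches can be computed in time $O(k^rm^2)$.*

*Proof.* Store each table as an array indexed by load. Insert the points in stage order, starting from empty menus.

When $(i,a)$ arrives, only tables with $i\in R$ change. A least vector on $R$ that avoids the new point was least before. One that uses it has the form $z+(i,a)$ with $z$ least on $R\setminus\{i\}$, by Lemma 3.2. So one vector comparison per load suffices, and the insertion costs
$$O\Big(\sum_{j=1}^r\binom{k-1}{j-1}j^2m\Big)=O(k^{r-1}m).$$
There are $O(km)$ insertions.

In each batch, compute $\varphi$ by going through the $2^r$ restrictions of every member of $\Phi$. Each restriction is addressed by its processor set and load. This costs $O(r2^r\binom kr(rm+1))=O(k^rm)$.

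To form the lists, take every vector in every table and every way of writing it as $z+(i,a)$, and test the defining inequality. Extensions outside the tables have $\varphi=0$ and never qualify. Keep the new points in one shared list per processor. This also costs $O(k^rm)$ per batch. *End of Proof.*

**Lemma 5.4.** *For $|R|=j$, the traversal of one batch tree takes expected time $O(km(r\gamma_j+k)\log^2(km))$.*

*Proof.* Represent a vector by its load, its cost, its last point, and pointers to its seed and predecessor. We first show how to compare keys in constant time.

Keep $\mathcal S$ sorted lexicographically by entries, and record the first index at which each two neighbours differ. The first difference of any two members is the minimum of the records between them. Such range minima take constant time after $O(|\mathcal S|\log(km))$ preprocessing [22].

Consider proposals $x+(i,a)$ and $x'+(i,a')$. Let $d$ be the first difference of $x$ and $x'$, with $d=\infty$ if they coincide. If $i<d$ and $a\ne a'$, the proposals first differ at $i$ and are ordered as $a,a'$. Otherwise they first differ at $d$ and are ordered as $x,x'$. This gives constant-time comparisons and first differences. It also lets us sort the new set and rebuild the records in $O(\log(km))$ time per member.

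At node $v$, all unassigned processors lie in $K_v^+$. Hence $|\mathcal S|\le W_v:=m|K_v^+|+1$. Suppose that $b$ processors of $A_v\setminus R$ remain. Conditional on the past, the next one is uniform among them. By (5.2), the expected number of list entries scanned in this step is at most $W_v(r\gamma_j+k)/b$.

Summing over $b$ and adding the rebuilding costs, node $v$ takes expected time
$$O\big(W_v(r\gamma_j+k)\log(km)\big).$$
By (3.1), $\sum_vW_v=O(km\log k)$. Sorting the seeds and writing out the offered vectors adds $O(k^2m\log(km))$. *End of Proof.*

**Theorem 5.5.** *For every integer $r\ge1$, SBOPA with a suitable parameter at most $r$ solves BOPGVECD in expected time*
$$O\big(r\,k^{(r+3)/2}\,m^{2+1/r}\log^2(km)\big).$$

*Proof.* If $k^{r(r-1)/2}>m$, replacing $r$ by $r-1$ decreases the stated bound. We may therefore assume $k^{r(r-1)/2}\le m$, which implies $k^r\le\Gamma$.

There are at most $k^j/j!$ sets of size $j$, and
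$$\sum_{j<r}\frac{k^j}{j!}(r\gamma_j+k)\le e(r\Gamma+k^r)=O(r\Gamma).$$
By Lemma 5.4, the at most $m+1$ batches take expected time $O(r\Gamma km^2\log^2(km))$. This dominates the sorting and the cost in Lemma 5.3. *End of Proof.*

**Corollary 5.6.** *BOPGVECD can be solved in expected time $\tilde O\big(k^2m^2\,2^{\sqrt{2\log k\log m}}\big)$. This bound and that of Theorem 5.5 hold deterministically after multiplication by $k$. In particular, deterministic time $m^{2+o(1)}$ suffices when $k=m^{o(1)}$.*

*Proof.* Take $r=\lceil\sqrt{2\log m/\log k}\rceil$. For a deterministic algorithm, use any fixed order in VISIT. Each of the at most $k$ steps at a node then scans at most $W_v(r\gamma_j+k)$ entries. *End of Proof.*

## 6. Reduction from $(\min,+)$ Convolution

Let CONV$(L)$ be the following problem. Given integer sequences $a,b,c$ indexed by $\mathbb Z_L$, with entries in $[0,V]$, compute
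$$\min_{u,v}\,(a_u+b_v+c_{u+v}).$$
After negating, padding and shifting the sequences, this includes checking whether a given sequence bounds a $(\min,+)$ convolution from below. Cygan et al. [19] showed that a truly subquadratic algorithm for this check yields one for the convolution itself.

**Theorem 6.1.** *Let $d,\beta,\ell$ be positive integers, with $\beta$ odd and $\beta\le\ell$. Any $d$ instances of CONV$(\beta\ell)$ reduce in linear time to computing the Pareto front of one instance of BOPGVECD with $k=3d\beta$ and $m=8\ell+1$.*

*Proof.* We allow negative loads and costs until the last step.

*Schedule.* For each input instance, create processors $\mathsf A_I,\mathsf B_I,\mathsf C_I$ for $I\in\mathbb Z_\beta$. Round $\rho=0,\dots,\beta-1$ of that instance consists of the triples
$$(\mathsf A_I,\ \mathsf B_{I+\rho},\ \mathsf C_{2I+\rho}),\qquad I\in\mathbb Z_\beta .$$
Since $\beta$ is odd, each processor of the instance occurs once per round.

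Number the $Q=d\beta^2$ triples from 1, by instance and then by round. Let $\nu_{\mathsf P}(\rho)$ be the number of the triple containing processor $\mathsf P$ in round $\rho$. Put $\nu_{\mathsf P}(-1)=0$, $\nu_{\mathsf P}(\beta)=Q+1$ and $M=3V+1$.

*Points.* Each processor has *working* points of time 0, and one *resting* point for each $\rho=0,\dots,\beta$.

| Processor | Working load | Working cost | Range | Resting load |
|---|---|---|---|---|
| $\mathsf A_I$ | $4u+1$ | $a_{I\ell+u}$ | $0\le u<\ell$ | $4\rho$ |
| $\mathsf B_I$ | $4v+1$ | $b_{I\ell+v}$ | $0\le v<\ell$ | $4\rho$ |
| $\mathsf C_I$ | $1-4s$ | $c_{I\ell+s}$ | $0\le s\le2\ell-2$ | $-8\rho$ |

Resting point $\rho$ of $\mathsf P$ has time $\nu_{\mathsf P}(\rho-1)+1$ and cost $-M\nu_{\mathsf P}(\rho)$. The required total load is 3.

*The optimum under a time limit $t\in\{1,\dots,Q\}$.* Let $\rho_{\mathsf P}$ be the number of triples before $t$ that contain $\mathsf P$. Its available resting points are $0,\dots,\rho_{\mathsf P}$. Put $\sigma_{\mathsf P}=\nu_{\mathsf P}(\rho_{\mathsf P})$. Then $\sigma_{\mathsf P}\ge t$, with equality exactly for the members of triple $t$.

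Reducing loads modulo 4 shows that at least three processors must work. So the resting costs of a feasible vector sum to at least
$$B_t=-M\Big(\sum_{\mathsf P}\sigma_{\mathsf P}-3t\Big).$$
Equality holds exactly when the members of triple $t$ work and all other processors use their latest resting points. Call such a vector *regular*. Every other feasible vector costs at least $B_t+M$, whereas a regular one costs at most $B_t+3V$.

Let triple $t$ be $(\mathsf A_I,\mathsf B_J,\mathsf C_{I+J})$, in round $\rho$. For each of the three processor types, the numbers $\rho_{\mathsf P}$ outside this triple sum to $t-1-\rho$. The resting loads of a regular vector therefore cancel, and the load constraint becomes $s=u+v$. Regular feasible vectors exist, so the optimum under time limit $t$ is
$$B_t+\min_{0\le u,v<\ell}\big(a_{I\ell+u}+b_{J\ell+v}+c_{(I+J)\ell+u+v}\big).$$

*Recovery.* One scan of the front gives these optima for all $t$, and $B_t$ can be updated in constant time per step. Every pair $(I,J)$ occurs in every input instance. Subtracting $B_t$ and taking minima therefore solves all $d$ instances.

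Finally, add $8\ell$ to every load of the $\mathsf C$-processors, set $n=3+8\ell d\beta$, and add $M(Q+1)$ to every cost. All loads now lie in $[0,8\ell+1]$, and all costs are nonnegative. There are $O(d\beta\ell)$ points. *End of Proof.*

**Corollary 6.2.** *An $O(k^{\alpha}m^{\alpha'})$-time algorithm for BOPGVECD with $\alpha'<2$ or $\alpha+\alpha'<4$ yields a truly subquadratic algorithm for $(\min,+)$ convolution.*

*Proof.* Pad a checking instance of length $L$ and take $d=1$. Use $\beta=1$ and $\ell=\Theta(L)$ in the first case, and $\beta=\ell=\Theta(\sqrt L)$ in the second. Then apply [19]. *End of Proof.*

Direct evaluation of the $d$ instances takes $\Theta(d\beta^2\ell^2)$ operations. This is $\Theta(k^2m^2)$ when $d=1$ and $\Theta(km^3)$ when $\beta=\ell$. In view of [20], these quantities are not lower bounds. They show that any polynomial improvement on them must itself contain a fast method for $(\min,+)$ convolution.

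## 7. Conclusion

The $O(k^3m^3\log(km))$ bound of [1] can be improved in both parameters, with no assumption on the shapes of the functions. TBOPA makes the dependence on $k$ nearly linear. For $k\ge m$, it meets the convolution cost of Section 6 up to logarithmic factors. SBOPA brings the exponent of $m$ arbitrarily close to 2. For $k\le m$, it is within a factor $2^{O(\sqrt{\log k\log m})}$ of that cost.

We leave open whether time $\tilde O(k^2m^2)$ is attainable for all $k\le m$, and whether TBOPA can be derandomized.
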